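# Coupled Riccati Equations Under Slow Switching: A Devil's Staircase for the Generic Decay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controllable linear system can be given any decay rate. A jump linear system with controllable modes in general cannot, however rarely it jumps. We ask how its best mean-square decay rate grows when all transition rates are multiplied by $\varepsilon\to0$. For an irreducible chain and generic modes with $n$ states and $m<n$ inputs, the rate is either infinite or asymptotic to $c\,\varepsilon^{-1/\beta}$. We determine which case occurs, and the value of $\beta$, from $n$, $m$, and the transition graph. Suppose $n\ge 2m$. With two modes, $\beta=2n/m-3$. If every mode can jump to exactly $d\ge2$ others, $\beta$ is a devil's staircase function of $n/m$. For a single input, we also obtain $c$ from the spectral radius of an explicit matrix.

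## Notation

For symmetric matrices, $P>Q$ (respectively, $P\ge Q$) means that $P-Q$ is positive definite (respectively, semidefinite). Vectors and $N$-tuples of matrices are compared componentwise. A scalar added to a vector is added to each component. The orthogonal projector onto a subspace $H$ is written $[H]$. For real $y$, we set $y_+=\max(y,0)$ and $\{y\}=y-\lfloor y\rfloor$.

## I. Introduction

Consider the jump linear system

$$\dot x=A_{r(t)}x+B_{r(t)}u,\qquad x\in\mathbf R^n,\quad u\in\mathbf R^m, \tag{1}$$

where $r$ is an observed Markov chain on $\{1,\dots,N\}$ with generator $\varepsilon\Pi=(\varepsilon\pi_{ij})$. Quadratic optimal control with a prescribed decay rate $\alpha$ leads to the coupled Riccati equations

$$(A_i+\alpha I)^TX_i+X_i(A_i+\alpha I)-X_iB_iR_i^{-1}B_i^TX_i+\varepsilon\sum_{j}\pi_{ij}X_j+Q_i=0. \tag{2}$$

Ait Rami and El Ghaoui [2] showed that one optimization over linear matrix inequalities (LMI's) gives the maximal solution of such equations. Their only hypothesis on the system is mean-square stabilizability.

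We ask how much coupling this hypothesis tolerates. Suppose that each pair $(A_i,B_i)$ is controllable. At $\varepsilon=0$ the hypothesis holds for every $\alpha$. For $\varepsilon>0$ it holds only below a threshold $\alpha^*(\varepsilon)$, which may be finite. The reason is that fast decay requires a large transient, and a jump during that transient hands a large state to a mode with other actuators. Our problem is to find the growth of $\alpha^*(\varepsilon)$ as $\varepsilon\to0$.

Mean-square stabilizability was characterized by Ji and Chizeck [10]. Fang and Loparo [8] showed that controllability of the modes suffices for almost sure stabilization, although it does not suffice in the mean-square sense. Stabilization despite switching is obtained by Cheng *et al.* [6] for signals of bounded switching frequency, and arbitrary almost sure rates by Colonius and Mazanti [7] for a class of randomly switched systems. For Itô systems, Lü and Wang [12] derive stabilizability at every mean-square rate from a Kalman-type condition. The size of fast transients in a single mode is also well understood [13], [14]. To our knowledge, the growth of $\alpha^*(\varepsilon)$ has not been determined.

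A peaking estimate, applied to each mode separately, gives $\alpha^*(\varepsilon)\ge c\,\varepsilon^{-1/(2\nu-3)}$, where $\nu$ is the largest controllability index. Generically, $\nu=\lceil n/m\rceil$. We show that this is in general not the true order. For generic modes with $n>2m$, the integer $\nu$ must be replaced by the *rotation number* of a monotone map built from the transition graph. This is a rational number between $n/m$ and $\lceil n/m\rceil$.

For example, take generic modes with 11 states and 5 inputs, and allow all transitions. The best rate has order $\varepsilon^{-5/7}$ with two modes, $\varepsilon^{-1/2}$ with three to five modes, and $\varepsilon^{-1/3}$ with six or more.

Section II defines the threshold and the rotation number. Section III states the main result. Section IV evaluates the exponent for several classes of graphs. Section V gives results that need no genericity, and Section VI works out three examples. The proofs are in the Appendix.

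## II. Preliminaries

System (1) is *mean-square stabilizable* if some law $u=K_{r(t)}x$ makes $\mathbf E|x(t)|^2\to0$ from every initial condition.

*Definition 2.1:* The *best decay rate* $\alpha^*(\varepsilon)$ is the supremum of the $\alpha$ for which (1), with each $A_i$ replaced by $A_i+\alpha I$, is mean-square stabilizable.

We use the following standard test [2, Theorem 2.1].

*Theorem 2.1:* The shifted system is mean-square stabilizable if and only if there are $K_i$ and $P_i>0$ such that, for all $i$,

$$(A_i+\alpha I+B_iK_i)^TP_i+P_i(A_i+\alpha I+B_iK_i)+\varepsilon\sum_j\pi_{ij}P_j<0. \tag{3}$$

*Remark:* Since (3) is strict, it is feasible exactly when $\alpha<\alpha^*(\varepsilon)$. For $Q_i>0$ and $R_i>0$, this is also the exact range in which (2) has a positive semidefinite solution. One direction is [2, Theorem 3.1]. For the other, take $K_i=-R_i^{-1}B_i^TX_i$ and $P_i=X_i+\delta I$ with $\delta>0$ small.

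We work throughout under the following hypothesis.

**A)** $1\le m<n$, $N\ge2$, and $\Pi$ is irreducible.

The *successors* of mode $i$ form the set $\mathcal N_i=\{j\ne i:\pi_{ij}>0\}$. These sets define the *transition graph*. A statement holds for *generic modes* if it holds whenever $(A_i,B_i)_{i=1}^N$ is outside the zero set of a nonzero polynomial. This polynomial may depend on $n$, $m$, and the graph, but not on the values of the rates.

Put $\theta=n/m$. Define $\Gamma:\mathbf R^N\to\mathbf R^N$ by

$$\Gamma_i(y)=a_i+\min\Big(1,\ \sum_{j\in\mathcal N_i}(y_j+\theta-a_i)_+\Big),\qquad a_i=\Big\lceil\max_{j\in\mathcal N_i}y_j+\theta\Big\rceil-1. \tag{4}$$

*Lemma 2.1:* There is a rational number $\varphi$, with $\theta\le\varphi\le\lceil\theta\rceil$, such that $\Gamma^l(y)-l\varphi$ is bounded in $l$ for every $y$.

We call $\varphi$ the *rotation number*. To compute it, iterate $\Gamma$ from $0$ until two iterates differ by the same integer $q$ in every component. If they are $p$ steps apart, then $\varphi=q/p$.

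## III. Main Result

Call a nonempty set $\mathcal K$ of modes a *core* if each mode of $\mathcal K$ has at least $m/(n-m)$ successors in $\mathcal K$.

*Theorem 3.1:* Under hypothesis A), the following hold for generic modes.

1. If $n\le2m$ and there is no core, then $\alpha^*(\varepsilon)=\infty$ for every $\varepsilon>0$.
2. If $n\le 2m$ and there is a core, then $\alpha^*(\varepsilon)\sim c/\varepsilon$ as $\varepsilon\to0$.
3. If $n>2m$, then, as $\varepsilon\to0$,
$$\alpha^*(\varepsilon)\sim c\,\varepsilon^{-1/\beta},\qquad \beta=2\varphi-3.$$

In 2) and 3), the constant $c\in(0,\infty)$ depends on the modes and on $\Pi$.

Thus a generic system for which (2) is solvable at a large rate $\alpha$ tolerates coupling of order $\alpha^{-\beta}$ in case 3). The exponent depends on which transitions are possible, and not on their relative rates.

The map (4) has a simple interpretation. The successors of a mode penalize some of its input directions $\alpha^2$ times more than the others. The mode responds by driving longer chains of integrators from the cheap directions. This changes the directions that it penalizes in its own predecessors. The integer part of $y_i$ records a power of $\alpha^2$, and $m\{y_i\}$ counts the expensive inputs of mode $i$.

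## IV. Some Classes of Transition Graphs

*Graphs with Constant Out-Degree:* For an integer $d\ge2$, define

$$\sigma_d(\psi)=(d-1)^2\sum_{k=1}^\infty\frac{\lfloor k\psi\rfloor}{d^{\,k+1}},\qquad \varphi_d(\theta)=\min\{\psi:\sigma_d(\psi)\ge\theta\}. \tag{5}$$

Set $\varphi_1(\theta)=\theta$.

*Theorem 4.1:* Assume A), and suppose that every mode has exactly $d$ successors. For generic modes, $\alpha^*(\varepsilon)=\infty$ if $n/m<1+1/d$. Otherwise,

$$\alpha^*(\varepsilon)\sim c\,\varepsilon^{-1/\beta},\qquad \beta=2\varphi_d(n/m)-3.$$

This covers the case where all transition rates are positive, with $d=N-1$.

For $d\ge2$, the function $\sigma_d$ is strictly increasing and right-continuous, and it increases only by jumps. At each rational with reduced denominator $p$, it jumps by

$$\frac{(d-1)^2}{d\,(d^{\,p}-1)}.$$

Hence $\varphi_d$ is a devil's staircase. It is continuous and nondecreasing, it takes each rational value on an interval of the above length, and these intervals have full measure. Staircases of this kind, and series such as (5), are known from the theory of circle maps [5], [11].

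*Stars:* Suppose that a nominal mode can jump to each of $d$ failure modes, each of which can only return to it. Starting from $0$, two steps of (4) act on the nominal component as one step for out-degree $d$ with parameter $2\theta$. Thus $\varphi=\tfrac12\varphi_d(2\theta)$.

*Cases Where the Peaking Estimate Is Sharp:* If $m$ divides $n$, or if every mode has at least $m$ successors, then $\Gamma(0)=\lceil\theta\rceil$. In these cases $\varphi$ equals the generic controllability index.

## V. Results That Need No Genericity

Some restriction on the modes is needed in Theorem 3.1. For instance, $\alpha^*(\varepsilon)=\infty$ when all modes are the same controllable pair. The next result has explicit hypotheses.

When $m=1$, write $B_i=b_i$. If the modes are controllable, let $c_i^T$ be the last row of $[\,b_i\ \ A_ib_i\ \cdots\ A_i^{n-1}b_i\,]^{-1}$. Define a nonnegative $N\times N$ matrix by

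$$M_{ij}=\pi_{ij}\,(c_j^Tb_i)^2\quad(i\ne j),\qquad M_{ii}=0.$$

*Theorem 5.1:* Assume A), and suppose that each $(A_i,B_i)$ is controllable with $\operatorname{rank}B_i=m$.

1. If $\nu$ is the largest controllability index, then $\alpha^*(\varepsilon)\ge c\,\varepsilon^{-1/(2\nu-3)}$ for some $c>0$ and all small $\varepsilon$.
2. If $m=1$ and the spectral radius $\rho(M)$ is positive, then, as $\varepsilon\to0$,
$$\alpha^*(\varepsilon)\sim\tfrac12\big(\varepsilon\,\rho(M)\big)^{-1/(2n-3)}.$$

The condition $\rho(M)>0$ holds as soon as $c_j^Tb_i\neq0$ along one cycle of transitions.

## VI. Examples

Our first example can be solved in closed form. Take $\pi_{12}=\pi_{21}=1$ and

$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad b_1=\begin{bmatrix}0\\1\end{bmatrix},\quad A_2=A_1^T,\quad b_2=\begin{bmatrix}1\\0\end{bmatrix}.$$

Both modes are double integrators, and a jump exchanges position and velocity. Put $\lambda=\alpha-\varepsilon/2$ and suppose $\lambda>0$. Bringing a position $z_0$ to zero with velocity $v$ has least cost $\int_0^\infty e^{2\lambda t}v^2dt=2\lambda z_0^2$. After its first step, the iteration in Lemma A.1 below therefore multiplies by $2\lambda\varepsilon$. This gives

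$$\alpha^*(\varepsilon)=\tfrac12\big(\varepsilon^{-1}+\varepsilon\big),$$

in agreement with Theorem 5.1, since $\rho(M)=1$.

The second example has three generic modes with all transitions allowed. Four steps of the staircase are as follows.

| $n/m$ | $\varphi$ | order of $\alpha^*(\varepsilon)$ |
|---|---|---|
| $[29/14,\ 15/7]$ | $7/3$ | $\varepsilon^{-3/5}$ |
| $[13/6,\ 7/3]$ | $5/2$ | $\varepsilon^{-1/2}$ |
| $[33/14,\ 17/7]$ | $8/3$ | $\varepsilon^{-3/7}$ |
| $[5/2,\ 3]$ | $3$ | $\varepsilon^{-1/3}$ |

Finally, fix $n=11$ and $m=5$, with generic modes and all transitions allowed. For $N=2$ we have $\varphi=11/5$. For $N=3,4,5$, each component of the orbit of $0$ runs through

$$(0,\ 2.4,\ 5),\qquad(0,\ 2.6,\ 5),\qquad(0,\ 2.8,\ 5),$$

respectively, so $\varphi=5/2$. For $N\ge6$ we have $\varphi=3$. These values give the orders quoted in Section I. If three modes are instead connected as $1\leftrightarrow2\leftrightarrow3$, then $\varphi=\tfrac12\varphi_2(22/5)=7/3$. Removing the direct transitions between modes 1 and 3 thus raises the order from $\varepsilon^{-1/2}$ to $\varepsilon^{-3/5}$.

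## VII. Conclusion

For generic modes and any irreducible chain, we have found the order of the largest decay rate at which the coupled Riccati equations remain solvable under slow switching. When $n>2m$, it is governed by a rotation number, which plays the part of a controllability index for the jump system. The leading constant is explicit for one input. For several inputs we have proved that it exists, but we have no formula for it.

## Appendix: Proofs

We write $P\lesssim Q$ if $P\le cQ$ for a constant $c$, all large $\alpha$ (or $\lambda$), and all $0<\varepsilon\le1$. We write $P\asymp Q$ if also $Q\lesssim P$. For fixed subspaces, $\sum_k[H_k]\asymp[\sum_kH_k]$. All modes below are controllable, and $\mathcal B_i$ denotes the range of $B_i$, of dimension $m$.

### A. An Iteration Without Control Weight

For a controllable pair $(A,B)$ and $Q\ge0$, define $V_\lambda(Q)\ge0$ by

$$x_0^TV_\lambda(Q)x_0=\inf\int_0^\infty e^{2\lambda t}x^TQx\,dt.$$

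The infimum is over solutions of $\dot x=Ax+Bu$, $x(0)=x_0$, with $e^{\lambda t}x$ and $e^{\lambda t}u$ in $L^2$. The map $V_\lambda$ is monotone and positively homogeneous. As an infimum of linear functions, it is continuous along decreasing sequences.

Let $V_i$ be this map for mode $i$, with $\lambda_i=\alpha+\varepsilon\pi_{ii}/2$. Note that $\lambda_i/\alpha\to1$. On $N$-tuples, define

$$\mathcal T(Q)_i=\sum_{j\in\mathcal N_i}\pi_{ij}V_j(Q_j).$$

This is a version, with zero weights, of the iterations by uncoupled Riccati equations used in [1].

*Lemma A.1:* Let $L\ge1$.

1. If $\varepsilon^L\mathcal T^L(I)<I$, then $\alpha<\alpha^*(\varepsilon)$.
2. If $\varepsilon^L\mathcal T^L(J)\ge J$ for some nonzero $J\ge0$, then $\alpha\ge\alpha^*(\varepsilon)$.

*Proof:* 1) Put $\mathcal T_\delta(Q)=\varepsilon\mathcal T(Q)+\delta I$. By continuity from above, $\mathcal T_\delta^L(I)\le I$ for some $\delta>0$. The increasing sequence $\mathcal T_\delta^k(0)$ is then bounded, with limit $Q\ge\delta I$. It eventually exceeds $\kappa Q$ for each $\kappa<1$. Hence $Q\ge\varepsilon\mathcal T(Q)+\delta I$.

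Let $P_i>0$ and $K_i$ be the Riccati solution and optimal gain of the standard regulator for $(A_i+\lambda_iI,B_i)$, with weights $Q_i$ and $\eta I$. Then

$$(A_i+\lambda_iI+B_iK_i)^TP_i+P_i(A_i+\lambda_iI+B_iK_i)\le-Q_i. \tag{6}$$

As $\eta\downarrow0$, $P_i\downarrow V_i(Q_i)$. For small $\eta$ we therefore have $\varepsilon\sum_{j\ne i}\pi_{ij}P_j<Q_i$, and (3) follows.

2) Suppose that (3) is feasible. Then (6) holds with $Q_i=\varepsilon\sum_{j\ne i}\pi_{ij}P_j+\delta I$ for small $\delta>0$. Integrating along the closed loop gives $V_i(Q_i)\le P_i$. Thus $\varepsilon\mathcal T(Q)\le\kappa Q$ for some $\kappa<1$. It follows that $\varepsilon^k\mathcal T^k(J)\to0$, a contradiction. ∎

### B. Estimates for One Mode

We treat the actuated part of the state as an input, a classical device in singular control [9]. Let $Z$ be a complement of $\mathcal B$, and let $S$ be the projection onto $Z$ along $\mathcal B$. Put $\hat A=SA|_Z$ and $\hat B=SA|_{\mathcal B}$. By induction,

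$$\hat A^k\hat Bv-A^{k+1}v\in\mathcal B+A\mathcal B+\dots+A^k\mathcal B\qquad(v\in\mathcal B). \tag{7}$$

In particular, $(\hat A,\hat B)$ is controllable.

Write $\|v\|_\lambda^2=\int_0^\infty e^{2\lambda t}|v|^2dt$. For $\mathcal B$-valued $v$ of finite norm, put

$$z(t)=-\int_t^\infty e^{\hat A(t-s)}\hat Bv(s)\,ds.$$

*Lemma A.2:* For large $\lambda$, we have $\|z\|_\lambda\le c\|v\|_\lambda/\lambda$ and

$$x_0^TV_\lambda(Q)x_0=\inf\Big\{\int_0^\infty e^{2\lambda t}(z+v)^TQ(z+v)\,dt:\ z(0)=Sx_0\Big\}.$$

*Proof:* The bound is Young's inequality for convolutions.

Decompose a trajectory as $x=z+v\in Z\oplus\mathcal B$. Then $\dot z=\hat Az+\hat Bv$, and $\dot v$ is free. For large $\lambda$, the above $z$ is the only solution of finite norm. So the definition of $V_\lambda$ is the stated infimum, with the extra requirements $\|\dot v\|_\lambda<\infty$ and $v(0)=x_0-Sx_0$.

These requirements define a dense affine subspace of the weighted $L^2$ space. The map $v\mapsto z(0)$ is continuous and onto the finite-dimensional space $Z$, so that subspace remains dense in each fiber. The cost is continuous in $v$, and the infimum is unchanged. ∎

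For $W>0$ on $\mathcal B$, the least value of $\int_0^\infty e^{2\lambda t}v^TW^{-1}v\,dt$ subject to $z(0)=z_0$ is $z_0^TG^{-1}z_0$, where

$$G=\int_0^\infty e^{-2\lambda t}e^{-\hat At}\hat BW\hat B^Te^{-\hat A^Tt}\,dt. \tag{8}$$

For a subspace $F\subset\mathcal B$, define the decreasing sequence

$$C_0=\mathcal B^\perp,\qquad C_k=(\mathcal B+\dots+A^{k-1}\mathcal B+A^kF)^\perp\quad(k\ge1). \tag{9}$$

Call a subspace $H'$ *dual to* $\mathcal B$ if $\dim H'=m$ and $\mathcal B\cap H'^\perp=0$. The next lemma is a two-weight form of the Gramian asymptotics of [13].

*Lemma A.3:* Let $H'$ be dual to $\mathcal B$, let $H\subset H'$, and put $F=\mathcal B\cap H^\perp$. If

$$\lambda^2[H]+[H']\lesssim Q\lesssim\lambda^2[H]+I,$$

then $V_\lambda(Q)\asymp\sum_{k\ge0}\lambda^{2k+1}[C_k]$.

*Proof:* Apply Lemma A.2 with $Z=H'^\perp$. Both $[H]$ and $[H']$ annihilate $z$, and $\|z\|_\lambda\lesssim\|v\|_\lambda$. On $\mathcal B$, we have $|[H']v|\asymp|v|$ and $|[H]v|\asymp\operatorname{dist}(v,F)$. The cost is therefore equivalent to $\int e^{2\lambda t}v^TW^{-1}v\,dt$, where $W=[F]+\lambda^{-2}I$ on $\mathcal B$. Thus $V_\lambda(Q)\asymp S^TG^{-1}S$.

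For $w\in Z$ and $b\in\mathcal B$, the function $f(s)=w^Te^{-\hat As/\lambda}\hat Bb$ solves a monic linear differential equation of order $n$. Its other coefficients are $O(1/\lambda)$ and do not depend on $w$ or $b$. Its fundamental solutions converge to $s^k/k!$ in $L^2(e^{-2s}ds)$. Hence, uniformly in $w$ and $b$,

$$\int_0^\infty e^{-2s}f(s)^2ds\asymp\sum_{k<n}f^{(k)}(0)^2.$$

Substituting in (8) gives

$$G\asymp\sum_{k<n}\lambda^{-2k-1}\big([\hat A^k\hat BF]+\lambda^{-2}[\hat A^k\hat B\mathcal B]\big)\asymp\sum_{k<n}\lambda^{-2k-1}[Z_k],$$

where $Z_k=\sum_{l<k}\hat A^l\hat B\mathcal B+\hat A^k\hat BF$. These subspaces increase from $Z_{-1}=0$ to $Z_{n-1}=Z$. Inverting in an orthonormal basis adapted to them, we obtain

$$z_0^TG^{-1}z_0\asymp\sum_{k\ge0}\lambda^{2k+1}\operatorname{dist}(z_0,Z_{k-1})^2.$$

By (7), $\mathcal B+Z_{k-1}=C_k^\perp$. So $\operatorname{dist}(Sx_0,Z_{k-1})\asymp|[C_k]x_0|$. ∎

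### C. The Map $\Gamma$

*Proof of Lemma 2.1:* From (4), $\Gamma$ is monotone, commutes with the addition of integers, and preserves $\Lambda=(\frac1m\mathbf Z)^N$. Moreover, $\Gamma(0)\le\lceil\theta\rceil$, and $\Gamma_i(y)\ge y_j+\theta$ for $j\in\mathcal N_i$.

For $y^l=\Gamma^l(0)$, these facts give $y^{l+1}\le y^l+\lceil\theta\rceil$. Therefore $y_i^l>y_j^l-1$ for $j\in\mathcal N_i$. By irreducibility, any two components of $y^l$ differ by less than $N$.

The orbit is thus finite modulo the addition of integers, and so eventually periodic in that sense. This proves the lemma for $y=0$. Any other $y$ lies between two integers, and monotonicity applies. ∎

We also need an ordered orbit, as in Aubry–Mather theory [3].

*Lemma A.4:* There is $y^0\in\Lambda$ such that the set $\{\Gamma^l(y^0)+a:\ l\ge0,\ a\in\mathbf Z\}$ is totally ordered.

*Proof:* Write $\varphi=q/p$ in lowest terms, and put $f=\Gamma^p-q$. All orbits of $f$ in $\Lambda$ are bounded, so $f$ has a periodic orbit.

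If $Y\subset\Lambda$ is finite and nonempty and $f(Y)=Y$, its componentwise maximum $w$ satisfies $f(w)\ge w$. The sequence $f^k(w)$ then increases to the least fixed point above $Y$, which we denote by $\bigvee Y$. In particular, the set $\Lambda_0$ of fixed points of $f$ in $\Lambda$ is nonempty.

On $\Lambda_0$, the map $\Gamma$ is an order automorphism, with inverse $\Gamma^{p-1}-q$. Choose integers $u\ge1$ and $v\ge0$ with $uq-vp=1$. The automorphism $\tau=\Gamma^u-v$ of $\Lambda_0$ satisfies $\tau^p(y)=y+1$ and $\tau^q=\Gamma$.

Take $w\in\Lambda_0$ and set $y^0=\bigvee\{w,\tau w,\dots,\tau^{p-1}w\}$. Then

$$\tau y^0=\bigvee\{\tau w,\dots,\tau^{p-1}w,\ w+1\}\ge y^0.$$

So the points $\Gamma^l(y^0)+a=\tau^{lq+ap}y^0$ are totally ordered. ∎

### D. Proof of Theorem 3.1

We use three facts from real algebraic geometry [4]. First-order formulas define semialgebraic sets. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. A positive semialgebraic function of $\varepsilon$ is asymptotic to $c\,\varepsilon^\kappa$ as $\varepsilon\downarrow0$, for some $c>0$ and rational $\kappa$.

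By (3), $\alpha^*$ is semialgebraic. Since $\beta$ is rational, the set of modes for which the theorem fails for some rates with the given graph is also semialgebraic. It is therefore enough to treat almost all modes. In 2) and 3), it is enough to identify the limit of $\log\alpha^*(\varepsilon)/\log(1/\varepsilon)$.

***Case When $n>2m$:*** Let $y^l=\Gamma^l(y^0)$ be the orbit of Lemma A.4.

*Step 1: A recursion on subspaces.* We define $F_i^l\subset\mathcal B_i$ of dimension $m-m\{y_i^l\}$. Let $F_i^0$ be spanned by the first $m-m\{y^0_i\}$ columns of $B_i$.

Suppose that the $F_j^l$ are defined, and drop the index $l$. For each integer $a\ge\lfloor y_j\rfloor+1$, let $D_{j,a}$ be the space $C_k$ of (9) for $(A_j,\mathcal B_j,F_j)$, with $k=a-\lfloor y_j\rfloor-1$.

With $a_i$ as in (4), put $h_{ij}=m(y_j+\theta-a_i)_+$ for $j\in\mathcal N_i$. These are integers between $0$ and $m$. Since $\theta>2$ and $y_j+\theta\le a_i+1$, we have $a_i\ge\lfloor y_j\rfloor+2$. We require

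$$\dim D_{j,a}=m(y_j+\theta-a)_+\quad\text{for }a\ge\lfloor y_j\rfloor+2, \tag{10}$$

$$\dim\Big(\mathcal B_i\cap\bigcap_{j\in\mathcal N_i}D_{j,a_i}^\perp\Big)=\Big(m-\sum_{j\in\mathcal N_i}h_{ij}\Big)_+, \tag{11}$$

$$\mathcal B_i\cap\bigcap_{j\in\mathcal N_i}D_{j,a_i-1}^\perp=0. \tag{12}$$

If $\sum_jh_{ij}<m$, let $F_i^{l+1}$ be the intersection in (11). Otherwise let $F_i^{l+1}=\mathcal B_i$. By (4), this space has the required dimension.

*Step 2: For almost all modes, (10)–(12) hold for every $l$.* Given the earlier conditions, each of these says that a matrix depending locally rationally on the modes has the largest rank its size allows. So the conditions up to any given $l$ define a Zariski open set. It suffices to find one choice of modes satisfying all of them.

For each $i$, choose a basis $e^i_1,\dots,e^i_n$. Let $E^i_k$ be the span of its first $k$ vectors, with $E^i_k=\mathbf R^n$ for $k\ge n$. Take the bases in general position, so that

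$$\dim\Big(E_m^i\cap\bigcap_{j\in\mathcal N_i}E^j_{n-h_j}\Big)=\Big(m-\sum_{j\in\mathcal N_i} h_j\Big)_+ \tag{13}$$

for all $i$ and all integers $0\le h_j\le n-m$.

Fix $i$. The vector $(h_{ij})_j$ at step $l$ is a monotone function of $y^l-a_i$. By Lemma A.4, these vectors are totally ordered as $l$ varies. The corresponding intersections in (13) are therefore nested subspaces of $E^i_m$. Replace $e^i_1,\dots,e^i_m$ by another basis of $E_m^i$, chosen so that each of these subspaces is spanned by an initial segment. Doing this for every $i$ changes no $E^i_k$ with $k\ge m$, so (13) is preserved.

Now set

$$B_i=[\,e^i_1\ \cdots\ e^i_m\,],\qquad A_ie^i_k=e^i_{k+m},$$

where $e^i_k=0$ for $k>n$. We claim that each $F_i^l$ is spanned by an initial segment. This is true for $l=0$.

If it is true at step $l$, then $C_k^\perp=E^j_{(k+1)m-m\{y_j\}}$ for mode $j$ and $k\ge1$. This gives (10). It also gives $D_{j,a_i}^\perp=E^j_{n-h_{ij}}$, so (11) follows from (13).

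For a successor $j$ with largest $y_j$, we have $D_{j,a_i-1}^\perp=E^j_{n-h}$, where $h$ is $h_{ij}+m$ or $n-m$. In either case $m\le h\le n-m$, so (13) gives (12). Finally, $F_i^{l+1}$ is spanned by an initial segment, by the choice of bases. This completes the induction.

*Step 3: The operator $\alpha^3\mathcal T$ acts as $\Gamma$.* Fix modes satisfying (10)–(12) for every $l$. Say that a family of $N$-tuples $Q$ has *type $l$* if, for each $i$,

$$\alpha^2[H_i]+[H_i']\ \lesssim\ \alpha^{-2\lfloor y_i^l\rfloor}Q_i\ \lesssim\ \alpha^2[H_i]+I. \tag{14}$$

Here $H_i'$ must be dual to $\mathcal B_i$, with $H_i\subset H_i'$ and $\mathcal B_i\cap H_i^\perp=F_i^l$.

For such $Q$, Lemma A.3 and (10) give

$$\alpha^3\mathcal T(Q)_i\asymp\sum_{j\in\mathcal N_i}\ \sum_{a=\lfloor y_j\rfloor+1}^{a_i}\alpha^{2(a+1)}[D_{j,a}]. \tag{15}$$

Suppose first that $\sum_jh_{ij}\ge m$. Then $y_i^{l+1}=a_i+1$. By (11), $\sum_jD_{j,a_i}$ contains a subspace $H_i'$ dual to $\mathcal B_i$. Take $H_i=0$.

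Suppose next that $\sum_jh_{ij}<m$. Then $\lfloor y_i^{l+1}\rfloor=a_i$. Take $H_i=\sum_jD_{j,a_i}$. By (11), no nonzero vector of $H_i$ is orthogonal to $\mathcal B_i$. By (12), $H_i$ extends inside $\sum_jD_{j,a_i-1}$ to a subspace $H_i'$ dual to $\mathcal B_i$.

In both cases, (15) yields (14) at step $l+1$. So $\alpha^3\mathcal T(Q)$ has type $l+1$. The new subspaces $H_i$ and $H_i'$ do not depend on $Q$.

*Step 4: The exponent.* Fix $L\ge1$. Below, $C$ denotes constants independent of $L$. The constants implicit in $\lesssim$ may depend on $L$. By Lemma 2.1, $|y_i^L-L\varphi|\le C$.

The upper bound in (14), with $H_i'=\mathcal B_i$, gives a family $Q$ of type $0$ with $I\lesssim\alpha^CQ$. Applying Step 3 $L$ times, we obtain

$$\mathcal T^L(I)\lesssim\alpha^{\beta L+C}I.$$

For a lower bound, let $H_i'$ be the subspaces produced at step $L$, and put $J_i=[H_i']$. Since $H_i'$ is dual to $\mathcal B_i$, the space $H_i=H_i'\cap(F_i^0)^\perp$ satisfies $\mathcal B_i\cap H_i^\perp=F_i^0$. With these subspaces, the lower bound in (14) gives a family $Q$ of type $0$ with $Q\lesssim\alpha^CJ$. Hence

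$$\mathcal T^L(J)\gtrsim\alpha^{\beta L-C}J.$$

Set $\alpha=\varepsilon^{-\gamma}$ with $\gamma>0$, choose $L$ large, and let $\varepsilon\to0$. Lemma A.1 gives $\alpha<\alpha^*(\varepsilon)$ if $\gamma<1/\beta$, and $\alpha\ge\alpha^*(\varepsilon)$ if $\gamma>1/\beta$. This proves 3).

***Case When $n\le2m$:*** For almost all modes, $\mathcal B_i+A_i\mathcal B_i=\mathbf R^n$, and for every $\mathcal S\subset\mathcal N_i$,

$$\dim\Big(\mathcal B_i\cap\bigcap_{j\in\mathcal S}\mathcal B_j\Big)=\big(m-|\mathcal S|(n-m)\big)_+. \tag{16}$$

Lemma A.3 with $H=0$ gives $V_i([H'])\asymp V_i(I)\asymp\alpha[\mathcal B_i^\perp]$ for any $H'$ dual to $\mathcal B_i$. In particular, $\mathcal T(I)\lesssim\alpha I$.

Suppose that $\mathcal K$ is a core. For $i\in\mathcal K$, (16) provides a subspace $H_i'\subset\sum_{j\in\mathcal N_i\cap\mathcal K}\mathcal B_j^\perp$ dual to $\mathcal B_i$. Put $J_i=[H_i']$ on $\mathcal K$ and $J_i=0$ elsewhere. Then $\mathcal T(J)\gtrsim\alpha J$, and Lemma A.1 proves 2).

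Suppose that there is no core. Removing one mode at a time, we can number the modes so that each $i$ has fewer than $m/(n-m)$ successors $j>i$. Let $H_i$ be the sum of the spaces $\mathcal B_j^\perp$ over these successors. By (16), $F_i=\mathcal B_i\cap H_i^\perp$ is nonzero, and $H_i$ lies in a subspace $H_i'$ dual to $\mathcal B_i$.

Apply Lemma A.2 with $Z=H_i'^\perp$. With $B_1,\dots,B_N$ fixed, the pair $(SA_i|_Z,\,SA_i|_{F_i})$ is controllable for almost every $A_i$. The constraint on $z(0)$ can then be met by an $F_i$-valued $v$. For such $v$, we have $z+v\in H_i^\perp$. Thus $V_i([H_i])=0$ for large $\alpha$.

Each $V_j(Q)$ has its range in $\mathcal B_j^\perp$. Induction on $l$ now gives $V_i(\mathcal T^l(I)_i)=0$ for $i\le l$. Hence $\mathcal T^{N+1}(I)=0$. This holds for any fixed $\varepsilon$ and all large $\alpha$, so Lemma A.1 proves 1). ∎

### E. Proof of Theorem 4.1

A core exists exactly when $d\ge m/(n-m)$, that is, when $\theta\ge1+1/d$. Also, $\varphi_d=2$ on $[1+1/d,\,2]$. This settles the case $n\le2m$. It remains to show that $\varphi=\varphi_d(\theta)$. For $d=1$, we have $\Gamma^k(0)=k\theta$. Let $d\ge2$.

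All components of $\Gamma^k(0)$ have a common value $y_k$. Write $y_k=u_k+f_k$ with $u_k=\lfloor y_k\rfloor$. By (4),

$$u_k+f_k+\theta\le u_{k+1}+f_{k+1}/d. \tag{17}$$

Multiply by $d^{-k}$ and sum over $k\ge0$. Since $u_0=f_0=0$, the $f_k$ cancel, and we get

$$\theta\le(d-1)^2\sum_{k\ge1}u_kd^{-k-1}.$$

Iterating $\Gamma^k(0)\ge u_k$ shows that $u_k\le k\varphi$. Hence $\theta\le\sigma_d(\varphi)$.

Now use $u_k=\lceil y_k\rceil-1$ and $f_k=y_k-u_k$ for $k\ge1$, keeping $u_0=f_0=0$. Then (17) holds in the opposite direction, and so does its sum. Iterating $\Gamma^k(0)\le u_k+1$ gives $k\varphi\le u_k+1$. So $\lfloor k\psi\rfloor\le u_k$, and $\sigma_d(\psi)\le\theta$, for every $\psi<\varphi$. Since $\sigma_d$ is strictly increasing, the last inequality is strict. Thus $\varphi=\varphi_d(\theta)$. ∎

### F. Proof of Theorem 5.1

1) In Lemma A.3 with $H=0$, we have $C_k=0$ for $k\ge\nu-1$. Hence $\mathcal T(I)\lesssim\alpha^{2\nu-3}I$, and Lemma A.1 applies.

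2) Consider one mode, fix a complement $Z$, and write $v=\xi b$ with $\xi$ scalar. Let $x_0^TUx_0$ be the least value of $\|\xi\|_\lambda^2$ subject to $z(0)=Sx_0$. By Lemma A.2, there is a constant $C$ such that

$$\big(b^TQb-C\|Q\|/\lambda\big)U\ \le\ V_\lambda(Q)\ \le\ \big(b^TQb+C\|Q\|/\lambda\big)U. \tag{18}$$

We have $U=S^TG^{-1}S$, with $G$ given by (8) for $W=bb^T$. In the basis $\hat A^k\hat Bb$, $0\le k\le n-2$, of $Z$, expanding the exponential gives

$$G_{kl}=(2\lambda)^{-k-l-1}\big(\Theta_{kl}+o(1)\big).$$

Here $\Theta$ is the Gram matrix of the functions $(-s)^k/k!$ in $L^2(e^{-s}ds)$. These are the leading terms of the orthonormal Laguerre polynomials, so the last diagonal entry of $\Theta^{-1}$ is $1$. By (7), the last coordinate of $Sx_0$ is $c^Tx_0$. For each mode, it follows that

$$(2\alpha)^{-(2n-3)}U_i\to c_ic_i^T.$$

For a fixed vector $w\ge0$, put

$$Q_i=(2\alpha)^{-(2n-3)}\sum_{j\in\mathcal N_i}\pi_{ij}w_jU_j.$$

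Then $Q$ is bounded, and $b_i^TQ_ib_i\to(Mw)_i$.

First take $w\ne0$ with $Mw=\rho(M)w$. Then $Q\neq0$. By (18), $V_i(Q_i)\ge(1-o(1))\rho(M)w_iU_i$; this is trivially true where $w_i=0$. Therefore

$$\mathcal T(Q)\ge(1-o(1))\,\rho(M)\,(2\alpha)^{2n-3}Q.$$

Next, for any $\rho'>\rho(M)$, take $w$ with positive entries and $Mw\le\rho'w$. By (18),

$$\mathcal T(Q)\le(1+o(1))\,\rho'\,(2\alpha)^{2n-3}Q,$$

and $\mathcal T(I)$ is at most a multiple of $Q$.

Let $\varepsilon\to0$ with $\varepsilon(2\alpha)^{2n-3}\rho(M)=\kappa$ fixed. Lemma A.1 shows that eventually $\alpha\ge\alpha^*(\varepsilon)$ if $\kappa>1$, and $\alpha<\alpha^*(\varepsilon)$ if $\kappa<1$. ∎
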